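# A polylogarithmic approximation of the Kalai-Smorodinsky solution on matroids with many objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the selection of a fair compromise among $k$ linear objectives over the bases of a matroid, where $k$ is part of the input. The Kalai-Smorodinsky (KS) criterion measures the loss of each objective from its Utopia value, normalizes it by a reference point such as the Nadir point, and minimizes the largest normalized loss. A weighted sum approximates this minimum within a factor $k$. To the best of our knowledge, no sublinear factor was known for general matroids. We give a randomized polynomial-time algorithm with factor $O(\log^3 k\,\log\log k)$ for every matroid given by an independence oracle. The reference point is part of the input, and the returned base need not be Pareto-optimal. The algorithm has two phases: a random walk on bases guided by a concave potential, followed by repeated averaging and maximum-entropy rounding.

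We obtain (i) a guarantee that is invariant under positive affine changes of the objectives and independent of the size of the matroid, (ii) the same guarantee for the min-max regret base problem with $k$ scenarios, for which a nearly logarithmic hardness bound is known, and (iii) examples on which weighted sums and single-exchange descent lose a power of $k$.

**Keywords:** Multi-Objective Combinatorial Optimization, Kalai-Smorodinsky solution, Matroid, Min-max regret, Two-Phase Method

## 1 Introduction

Multi-objective combinatorial optimization asks for one discrete structure that serves several conflicting objectives. In many classical cases, the feasible solutions are the bases of a matroid. Examples are spanning trees, selections under nested quotas, maximal sets of unit jobs that can meet their deadlines, and column bases of a matrix over any field. The greedy algorithm optimizes each objective separately, but the Pareto front can be exponentially large. A rule is therefore needed to select a compromise.

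The Kalai-Smorodinsky (KS) solution [12] is such a rule. It comes from bargaining theory and was extended to finite sets of outcomes in [16]. Nguyen, Nguyen and Nguyen [17] adapted it to bi-objective combinatorial optimization. In their definition, each objective is shifted by its Utopia value and divided by its Utopia-Nadir range, and the larger of the two ratios is minimized. They compute this solution exactly by a two-phase method, whose second phase solves NP-hard subproblems already for spanning trees. They ask for approximation algorithms and for an extension to more objectives. We address the two questions together.

When all ranges are equal, the KS criterion is the min-max regret criterion of robust optimization, with one scenario for each objective [2]. For spanning trees and a fixed number $k$ of scenarios, this problem has a fully polynomial approximation scheme [1]. When $k$ is part of the input, minimizing the average cost gives ratio $k$ [2]. Scenario aggregation improves this to $\varepsilon k$ for spanning trees and selection, for any fixed $\varepsilon>0$ [9]. On the negative side, Kasperski and Zieliński [13] exclude ratio $O(\log^{1-\varepsilon}k)$ unless NP has quasi-polynomial algorithms.

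Much better ratios are known if the Utopia point is not subtracted. Swap rounding approximates the largest of $k$ nonnegative costs of a base within $O(\log k/\log\log k)$ [10]. Similarly, the approximation results for compromise solutions in [8] add the norm of the Utopia point to the objective. However, such guarantees do not transfer to the KS criterion. Adding a large constant to all costs makes them empty, while the KS solution does not change. The error must instead be compared with the optimal loss, which can be far smaller than the cost of a single element.

We overcome this difficulty for all matroids. The loss of an objective is a weighted sum of slacks of rank inequalities. It can be large because the positive slacks have a large total weight, which we call the *width*, or because some slacks are large. We control the width by a *concave* potential. By Jensen's inequality, a random choice with a prescribed mean is then never worse than that mean, so single exchanges suffice. We reduce the large slacks afterwards by averaging independent bases and rounding the average. The same potential shows that the widths remain small during this process.

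The paper makes three contributions. (i) For any matroid with an independence oracle, any $k$ linear objectives and any given reference point, we approximate the KS value within $O(\log^3k\,\log\log k)$ in randomized polynomial time. (ii) We deduce the same ratio for min-max regret bases. This narrows the gap between upper and lower bounds from nearly linear to polylogarithmic in $k$. (iii) We show that weighted sums lose a factor $\Omega(k)$, and that single-exchange descent can lose a factor $\Omega(\sqrt k)$ on binary matroids. The main result is asymptotic: its constants and the degree of its running time are large.

Several tools come from earlier work. Our potential is a Lovász extension [15]. Maximum-entropy rounding was used for spanning trees in [5], and its computation through the convex dual is studied in [19]. Its use on arbitrary matroids rests on the log-concavity and sampling theorems of [3, 4, 6]. The moment functional in Phase II is that of Latała [14], and the recursion resembles a multiplicative cascade [11].

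Section 2 defines the problem and introduces the potential. Section 3 describes and analyzes the two phases. Section 4 gives the application to regret and the two examples. Section 5 lists open questions.

## 2 Kalai-Smorodinsky solution(s) for matroids

### 2.1 Preliminaries

Let $M$ be a matroid of rank $r\ge1$ on a set $E$ of $n$ elements, given by an independence oracle, and let $\operatorname{rk}$ be its rank function. We identify a base with its incidence vector and write $\mathcal X$ for the set of bases. For $S\subseteq E$, let $x(S)=\sum_{e\in S}x_e$. We consider

$$\min_{x\in\mathcal X}\ (f_1(x),\dots,f_k(x)),\qquad f_j(x)=c_j\cdot x,\quad c_j\in\mathbb Q^E .$$

For a random variable $Z$, we write $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. For $\theta\in\mathbb R^E$, let $\mu_\theta$ be the distribution on bases with $\mu_\theta(x)$ proportional to $\exp(\theta\cdot x)$. We use four known facts, valid for every matroid.

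- **(F1)** The greedy algorithm minimizes a linear function over the bases. The minimizers are the bases of a matroid, whose independence oracle can be simulated in polynomial time [18].
- **(F2)** For bases $B,B'$, there is a bijection $\pi:B\setminus B'\to B'\setminus B$ such that $B-e+\pi(e)$ is a base for every $e\in B\setminus B'$ [7].
- **(F3)** If $x$ has law $\mu_\theta$ and $S\subseteq E$, then the sequence $\Pr[x(S)=h]$, $h=0,\dots,r$, is log-concave and has no internal zeros. This is the bivariate specialization of the fact that the generating polynomial of the bases is Lorentzian [4, 6].
- **(F4)** For rational $\theta$ and $\zeta\in(0,1)$, one can sample a base whose law is within total variation distance $\zeta$ of $\mu_\theta$. The time is polynomial in $n$, $\|\theta\|_1$, the encoding length of $\theta$ and $\log(1/\zeta)$ [3].

### 2.2 Definition of KS solution(s) for many objectives

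The *Utopia point* has coordinates $f_j^U=\min_{x\in\mathcal X}f_j(x)$. A *reference point* is a rational vector $d$ with $d_j>f_j^U$ for all $j$. It plays the role of the disagreement point and is part of the input. One may use the Nadir point, when it is known, or its estimate from the $k$ individual optima as in [17].

**Definition 1** (KS solution) Let

$$\rho_j(x)=\frac{f_j(x)-f_j^U}{d_j-f_j^U},\qquad \rho^*=\min_{x\in\mathcal X}\ \max_{1\le j\le k}\rho_j(x).$$

We call $\rho^*$ the *KS value*. A *KS solution* is a Pareto-optimal base attaining it.

For $k=2$ and the Nadir point, this is the definition of [17]. The ratios $\rho_j$ do not change when the same positive affine map is applied to $f_j$ and $d_j$. Our main result is the following.

**Theorem 1** *There are an absolute constant $C$ and a randomized polynomial-time algorithm with the following property. Given a matroid by an independence oracle, $k\ge4$ linear objectives and a reference point, the algorithm returns a base $x$ such that, with probability at least $1/2$,*

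$$\max_{j}\rho_j(x)\ \le\ C\,\log^3k\,\log\log k\cdot\rho^* .$$

Keeping the best result of $t$ independent runs reduces the failure probability to $2^{-t}$.

### 2.3 Characterization of the losses by layers

Fix an objective $j$, and let $a_1<\dots<a_{s+1}$ be the distinct entries of $c_j$. The *layers* of objective $j$ are the sets $S_i=\{e:c_j(e)\le a_i\}$ for $1\le i\le s$. The *slack* of layer $i$ at a point $x\in\operatorname{conv}\mathcal X$ is

$$\sigma_i(x)=\operatorname{rk}(S_i)-x(S_i).$$

It is affine in $x$ and takes values in $\{0,\dots,r\}$ on bases. Layers of different objectives are regarded as different.

**Lemma 1.** *For every $x\in\operatorname{conv}\mathcal X$, we have $f_j(x)-f_j^U=\sum_{i=1}^s(a_{i+1}-a_i)\,\sigma_i(x)$.*

*Proof* Since $c_j(e)=a_{s+1}-\sum_{i:\,e\in S_i}(a_{i+1}-a_i)$, we have

$$f_j(x)=ra_{s+1}-\sum_i(a_{i+1}-a_i)\,x(S_i).$$

The greedy base satisfies $x(S_i)=\operatorname{rk}(S_i)$ for all $i$. Subtracting its value gives the formula. □

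Until Section 3.3, we assume that a positive rational number $\tau\ge\rho^*$ is given. We fix a KS solution $x^*$, which the algorithm does not know. The *length* of layer $i$ of objective $j$ is

$$\ell_i=\frac{a_{i+1}-a_i}{\tau\,(d_j-f_j^U)}.$$

By Lemma 1, $x^*$ has zero slack on every layer of length greater than $1$. Let $\mathcal X_\tau$ be the set of bases with this property. These are the bases minimizing the total slack of those layers, so they are the bases of a matroid by (F1).

From now on we work in $\mathcal X_\tau$, and slacks keep their original definition. Let $I_j$ be the set of layers of objective $j$ of length at most $1$. For $x\in\operatorname{conv}\mathcal X_\tau$, the *loss* and the *width* of objective $j$ are

$$R_j(x)=\frac{\rho_j(x)}{\tau}=\sum_{i\in I_j}\ell_i\,\sigma_i(x),\qquad W_j(x)=\sum_{i\in I_j:\ \sigma_i(x)>0}\ell_i .$$

In particular, $R_j(x^*)\le1$ for all $j$.

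**Definition 2** (Potential) Fix a rational $\lambda\in(0,1/20]$, whose value is chosen in (5). For $a\in\mathbb R_{\ge0}^{I_j}$, let

$$\psi_j(a)=\sum_{\emptyset\ne J\subseteq I_j}\Big(\prod_{i\in J}\lambda\ell_i\Big)\min_{i\in J}a_i,\qquad \Gamma_j(a)=\prod_{i:\ a_i>0}(1+\lambda\ell_i).$$

The *potential* of objective $j$ at $x$ is $\Psi_j(x)=\psi_j(\sigma(x))$, where $\sigma(x)$ is the vector of slacks on $I_j$.

For an integer vector $a$, expanding the products shows that

$$\psi_j(a)=\sum_{h\ge1}\Big(\prod_{i:\ a_i\ge h}(1+\lambda\ell_i)-1\Big).\tag{1}$$

Hence the potential of a base can be computed in polynomial time, and it is at most $r2^n$. The next lemma collects the properties used in both phases.

**Lemma 2.** *Let $a,b\in\mathbb R_{\ge0}^{I_j}$.*

*(i) The function $\psi_j$ is nondecreasing, positively homogeneous and concave, and $\psi_j(a)\ge\lambda\sum_i\ell_ia_i$.*

*(ii) If $a$ is an integer vector, then $\Gamma_j(a)\le1+\psi_j(a)\le\exp(\lambda\sum_i\ell_ia_i)$.*

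*(iii) We have $\psi_j(a+b)\le\psi_j(a)+\Gamma_j(a)\,\psi_j(b)$.*

*(iv) If $a$ is an integer vector, then $1+\psi_j(a+b)\le(1+\psi_j(a))(1+\psi_j(b))$.*

*Proof* (i) The function $\psi_j$ is a nonnegative combination of minima of coordinates. The singletons $J$ give the lower bound.

(ii) The first inequality comes from the term $h=1$ in (1). The minimum of nonnegative integers is at most their product. Therefore $1+\psi_j(a)\le\prod_i(1+\lambda\ell_ia_i)$, which gives the second inequality.

(iii) For each nonempty $J$, choose a nonempty subset $J'\subseteq J$ as follows. If $a$ vanishes somewhere on $J$, let $J'=\{i\in J:a_i=0\}$. Otherwise, let $J'$ consist of one index minimizing $a_i$ over $J$. In both cases $a$ is positive on $J\setminus J'$, and

$$\min_{i\in J}(a_i+b_i)\le\min_{i\in J}a_i+\min_{i\in J'}b_i .$$

Multiply by $\prod_{i\in J}\lambda\ell_i$ and sum over $J$. The first terms add up to $\psi_j(a)$. The map $J\mapsto(J\setminus J',J')$ is injective, so the second terms add up to at most

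$$\Big(\sum_{J''\subseteq\operatorname{supp}a}\ \prod_{i\in J''}\lambda\ell_i\Big)\psi_j(b)=\Gamma_j(a)\,\psi_j(b).$$

(iv) This follows from (ii) and (iii). □

## 3 A two-phase method for approximating KS solution(s)

Both phases work with distributions on $\mathcal X_\tau$, each represented by a sampling procedure. For such a distribution $\nu$, let

$$A(\nu)=\max_j\ \mathbb E_{x\sim\nu}\,\Psi_j(x).$$

By Lemma 2(i), every expected loss under $\nu$ is at most $A(\nu)/\lambda$. The phases have the following roles.

- Phase I constructs a distribution with $A(\nu)\le5\lambda$. Each loss then has bounded expectation, but every sample may still be poor for some objective.
- Phase II transforms this distribution until all $k$ losses are small in the same sample. It keeps $A(\nu)\le20\lambda$ throughout.

### 3.1 Phase I: Sampling bases of small expected potential

For $x\in\mathcal X_\tau$, let $N(x)$ consist of $x$ and all bases of $\mathcal X_\tau$ obtained from $x$ by exchanging one element.

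**Lemma 3.** *For every $x\in\mathcal X_\tau$, there is a probability vector $(z_y)_{y\in N(x)}$ such that*

$$\sum_{y\in N(x)}z_y\,\Psi_j(y)\le\Big(1-\frac1{2r}\Big)\Psi_j(x)+\frac{2\lambda}{r}\qquad\text{for all } j.\tag{2}$$

*Proof* Apply (F2) to $x$ and $x^*$ in the matroid with bases $\mathcal X_\tau$. Choose one of the $r$ elements $e$ of $x$ uniformly at random. If $e$ does not belong to $x^*$, replace it by $\pi(e)$; otherwise keep $x$. The resulting base $y\in N(x)$ satisfies

$$\mathbb E\,y=\Big(1-\frac1r\Big)x+\frac1r\,x^* .$$

By Lemma 2(ii), $\Psi_j(x^*)\le \mathrm e^\lambda-1\le2\lambda$. Jensen's inequality and Lemma 2(i)–(iii) now give

$$\mathbb E\,\Psi_j(y)\le\psi_j\Big(\Big(1-\frac1r\Big)\sigma(x)+\frac1r\sigma(x^*)\Big)\le\Big(1-\frac1r\Big)\Psi_j(x)+\big(1+\Psi_j(x)\big)\frac{2\lambda}{r}.$$

Since $2\lambda\le1/2$, the law of $y$ satisfies (2). □

System (2) is a linear program of polynomial size that does not involve $x^*$. It therefore defines a random walk that we can simulate.

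**Algorithm 1** *SAMPLE_Phase_One*

**Input:** The matroid, the layers and the parameter $\lambda$.
**Output:** A random base in $\mathcal X_\tau$.

1. Let $x$ be any base in $\mathcal X_\tau$.
2. Repeat $T=\lceil2r\ln(r2^n/\lambda)\rceil$ times:
   - find a probability vector $z$ satisfying (2);
   - replace $x$ by $y\in N(x)$ with probability $z_y$.
3. Return $x$.

**Theorem 2** *The law $\nu_0$ of the output of Algorithm 1 satisfies $A(\nu_0)\le5\lambda$.*

*Proof* The initial potentials are at most $r2^n$. Iterating (2) gives

$$\mathbb E\,\Psi_j(x)\le\Big(1-\frac1{2r}\Big)^Tr2^n+4\lambda\le5\lambda. \qquad\square$$

### 3.2 Phase II: Reducing all losses simultaneously

We first show how to round an average of bases. The bound on the rounded loss involves only the loss and the width of the average.

**Lemma 4.** *Let $\bar x$ be the average of $m$ given bases in $\mathcal X_\tau$, and let $\varepsilon\in(0,1]$. In time polynomial in the input size, $m$ and $1/\varepsilon$, one can sample a base $y\in\mathcal X_\tau$ such that*

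*(i) $\sigma_i(y)=0$ for every layer $i$ with $\sigma_i(\bar x)=0$;*

*(ii) $\|\mathbb E\,y-\bar x\|_1\le\varepsilon$;*

*(iii) $\mathbb E\,R_j(y)^q\le q!\,\big(11\,(R_j(\bar x)+W_j(\bar x))\big)^q$ for all $j$ and all integers $q\ge1$.*

*Proof* Let $\mathcal Y\subseteq\mathcal X_\tau$ be the set of bases satisfying (i). It contains the $m$ given bases, and by (F1) it is the set of bases of a matroid. All distributions $\mu_\theta$ below are taken on $\mathcal Y$, so (i) always holds.

Consider the function

$$F(\theta)=\ln\sum_{y\in\mathcal Y}\exp\big(\theta\cdot(y-\bar x)\big).$$

We have $F(0)\le n$, and $F\ge0$ because $\bar x\in\operatorname{conv}\mathcal Y$. Its gradient is $\mathbb E_{\mu_\theta}y-\bar x$. Its Hessian is the covariance matrix of $\mu_\theta$, whose eigenvalues are at most $n$.

Set $\gamma=\varepsilon/(4n)$ and $\zeta=\min\{\varepsilon/(2n),\mathrm e^{-n}\}$, and start from $\theta=0$. At each step, compute by sampling an estimate $g$ with $\|g-\nabla F(\theta)\|_2\le\gamma/4$. Stop if $\|g\|_2\le\gamma$. Otherwise, replace $\theta$ by $\theta-g/n$, which decreases $F$ by at least

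$$\frac{\|g\|_2^2-\gamma\|g\|_2/4}{n}-\frac{\|g\|_2^2}{2n}\ge\frac{\gamma^2}{4n}.$$

If the estimates are accurate, we stop after at most $4n^2/\gamma^2$ updates, with $\|\nabla F(\theta)\|_1\le\varepsilon/2$. We impose this limit on the number of updates in any case, so $\|\theta\|_1$ stays polynomially bounded. By (F4) and Hoeffding's inequality, polynomially many samples make all estimates accurate with probability at least $1-\zeta/2$.

Finally, sample $y$ within total variation distance $\zeta/2$ of $\mu_\theta$. The law of $y$ is then within distance $\zeta$ of a mixture of distributions $\mu_\theta$ with $\|\mathbb E_{\mu_\theta}y-\bar x\|_1\le\varepsilon/2$. Since $n\zeta\le\varepsilon/2$, this proves (ii).

For (iii), fix a layer $i$ and one distribution of the mixture, and let $Z$ be the slack of layer $i$ under this distribution. By (F3), $Z$ is a nonnegative integer variable with a log-concave law. Its tail probabilities are also log-concave. Since $\Pr[Z\ge0]=1$, this implies

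$$\Pr[Z\ge h+h']\le\Pr[Z\ge h]\,\Pr[Z\ge h']\qquad\text{for integers }h,h'\ge0.$$

Take $h=\lfloor \mathrm e\,\mathbb EZ\rfloor+1$. As $\mathbb EZ\le\sigma_i(\bar x)+1/2$, we have $h\le \mathrm e\,(\sigma_i(\bar x)+1)$. Markov's inequality gives $\Pr[Z\ge h]\le1/\mathrm e$. Hence $\Pr[Z>t]\le \mathrm e^{1-t/h}$ for all $t\ge0$, and integration gives $\mathbb EZ^q\le \mathrm e\,q!\,h^q$.

Passing to the actual law of $y$ adds at most $\zeta n^q\le q!$ to this moment. Since $\mathrm e(\mathrm e+1)<11$, we obtain

$$\|\sigma_i(y)\|_q\le11\,(q!)^{1/q}\,(\sigma_i(\bar x)+1).$$

Multiply by $\ell_i$ and sum over the layers $i\in I_j$ with $\sigma_i(\bar x)>0$. By (i) and Minkowski's inequality, this proves (iii). □

**Definition 3** (Merge) The distribution $\mathrm{MERGE}(\nu,m)$ is sampled as follows. Draw $x^1,\dots,x^m$ independently from $\nu$, and apply Lemma 4 to their average $\bar x$ with $\varepsilon=\lambda/m$.

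The width of $\bar x$ can be the sum of the $m$ individual widths. The next lemma shows that, after rounding, the expected potential has nevertheless grown only slightly.

**Lemma 5.** *Suppose that $A(\nu)\le20\lambda$ and $20\lambda m\le1$. Let $\nu'=\mathrm{MERGE}(\nu,m)$, and let $y$ be its output. Then, for all $j$ and all $p\ge1$,*

$$A(\nu')\le \mathrm e^{21\lambda m}A(\nu),\qquad \mathbb E\,R_j(y)\le21,\qquad \|W_j(\bar x)\|_p\le\frac{2p}{\lambda}.$$

*Proof* Write $A=A(\nu)$ and $a=\sigma(x^1)+\dots+\sigma(x^m)=m\,\sigma(\bar x)$. By Lemma 2(iv) and independence,

$$1+\mathbb E\,\psi_j(a)\le(1+A)^m\le \mathrm e^{mA}.\tag{3}$$

Every positive slack of $\bar x$ is at least $1/m$. Thus Lemma 4(i) and (ii) give

$$\mathbb E[\sigma_i(y)\mid\bar x]\le(1+\lambda)\,\sigma_i(\bar x)\qquad\text{for every layer } i.\tag{4}$$

Using Jensen's inequality, Lemma 2(i), (3), (4) and $mA\le1$, we get

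$$\mathbb E\,\Psi_j(y)\le\frac{1+\lambda}{m}\,\mathbb E\,\psi_j(a)\le(1+\lambda)(1+mA)\,A\le \mathrm e^{21\lambda m}A.$$

This is the first claim. The second follows from (4), since $\mathbb E\,R_j(\bar x)\le20$ and $\lambda\le1/20$.

For the third claim, $\lambda\ell_i\le1$ implies $\exp(\lambda W_j(\bar x)/2)\le\Gamma_j(a)$. By Lemma 2(ii) and (3), this variable has expectation at most $\mathrm e$. Since $t^p\le(p/\mathrm e)^p\,\mathrm e^t$ for $t\ge0$, we conclude that $\mathbb E(\lambda W_j(\bar x)/2)^p\le p^p$. □

We now measure the upper tails of the losses. Let $\beta=10^4$ and $K_p=8\beta p/\lambda$.

**Definition 4** (Light distribution) For an integer $p\ge1$ and a number $K>0$, a distribution $\nu$ is *$(p,K)$-light* if

$$\mathbb E_{x\sim\nu}\Big(1+\frac{R_j(x)}{pK}\Big)^p\le1+\frac1\beta\qquad\text{for all } j.$$

One merge halves the scale $K$, as long as $K$ is at least $K_p$.

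**Lemma 6.** *Let $m=\beta p$, and suppose that $A(\nu)\le20\lambda$ and $20\lambda m\le1$. If $\nu$ is $(p,K)$-light and $K\ge K_p$, then $\mathrm{MERGE}(\nu,m)$ is $(p,K/2)$-light.*

*Proof* For nonnegative numbers $t_1,\dots,t_m$, we have $1+\sum_st_s\le\prod_s(1+t_s)$. By independence,

$$\mathbb E\Big(1+\frac{m\,R_j(\bar x)}{pK}\Big)^p\le\Big(1+\frac1\beta\Big)^{\beta p}\le \mathrm e^p .$$

Hence $\|R_j(\bar x)\|_p\le \mathrm eK/\beta$. Lemma 5 gives $\|W_j(\bar x)\|_p\le2p/\lambda\le K/(4\beta)$. Therefore

$$\|R_j(\bar x)+W_j(\bar x)\|_p\le 3K/\beta .$$

By Lemma 4(iii), the output $y$ satisfies $\mathbb E\,R_j(y)^q\le q!\,(33K/\beta)^q$ for $q\le p$. We use this bound for $q\ge2$, and the bound $\mathbb E\,R_j(y)\le21$ for $q=1$. Since $\binom pq q!\le p^q$, the binomial formula gives

$$\mathbb E\Big(1+\frac{2R_j(y)}{pK}\Big)^p\le1+\frac{42}{K}+\sum_{q\ge2}\Big(\frac{66}{\beta}\Big)^q .$$

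As $K\ge160\beta$ and $\beta=10^4$, each of the last two terms is less than $1/(2\beta)$. □

The next lemma allows us to pass from one exponent $p$ to a larger one.

**Lemma 7.** *(i) If $\nu$ is $(p,K)$-light, then $\max_jR_j(x)\le pK(2k^2)^{1/p}$ with probability at least $1-1/k$.*

*(ii) Suppose that $A(\nu)\le20\lambda$, that $K\ge K_p$, and that $\max_jR_j(x)\le K$ on the support of $\nu$. Then $\nu$ is $(p,K)$-light.*

*Proof* (i) If $R_j(x)$ exceeds the bound, then $(1+R_j(x)/(pK))^p>2k^2$. By Markov's inequality, this has probability at most $1/k^2$. A union bound over $j$ finishes the proof.

(ii) For $t\in[0,1]$, we have $(1+t/p)^p\le \mathrm e^t\le1+2t$. The expectation in Definition 4 is therefore at most $1+40/K\le1+1/\beta$. □

By repeating objectives, we may assume that $k=2^L$ and $L=2^u$ for an integer $u\ge2$. This at most squares the number of objectives. We set

$$\lambda=\frac{1}{126\,\beta Lu},\qquad g_s=s+\frac{4L}{2^s}\quad(s=1,\dots,u).\tag{5}$$

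**Algorithm 2** *SAMPLE_Phase_Two*

**Input:** The sampling procedure for $\nu_0$ given by Algorithm 1.
**Output:** A random base in $\mathcal X_\tau$.

1. Set $\nu\leftarrow\nu_0$.
2. For $s=1,\dots,u$, with $p=2^s$:
   - (a) replace $\nu$ by $\nu$ conditioned on the event $\max_jR_j(x)\le2^{g_s}K_p$;
   - (b) repeat $g_s$ times: $\nu\leftarrow\mathrm{MERGE}(\nu,\beta p)$.
3. Return one sample from $\nu$.

Each assignment defines a sampling procedure that calls the preceding one. In Step 2(a), this procedure draws samples until the event occurs.

### 3.3 Proof of correctness and complexity

**Theorem 3** *If $\tau\ge\rho^*$, then Algorithm 2 runs in expected polynomial time. With probability at least $1-1/k$, its output satisfies $\max_jR_j(x)=O(\log^3k\,\log\log k)$.*

*Proof* The sum of the parameters $m=\beta p$ over all assignments in Step 2(b) is

$$\sum_{s=1}^u\beta\,2^sg_s=\beta\sum_{s=1}^u(s2^s+4L)\le6\beta Lu=\frac1{21\lambda}.\tag{6}$$

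In particular, every merge satisfies $20\lambda m\le1$. We prove the following statements together, by induction along the assignments.

1. Every event in Step 2(a) has probability at least $1-1/k$.
2. Every distribution constructed satisfies $A(\nu)\le20\lambda$.
3. After stage $s$, the distribution is $(2^s,K_{2^s})$-light.

By Theorem 2, $A(\nu_0)\le5\lambda$. Thus all expected losses under $\nu_0$ are at most $5$, and $\nu_0$ is $(1,K_1)$-light. This starts the induction.

Consider stage $s$, with $p=2^s$. The incoming distribution is $(p/2,K_p/2)$-light, and

$$\frac p2\cdot\frac{K_p}{2}\,(2k^2)^{2/p}\le p\,2^{4L/p}K_p=2^{g_s}K_p .$$

Statement 1 follows from Lemma 7(i).

Each conditioning therefore multiplies $A(\nu)$ by at most $(1-1/k)^{-1}$. By Lemma 5, each merge multiplies it by at most $\mathrm e^{21\lambda m}$. Using (6) and $u/k\le1/8$, we obtain after every assignment

$$A(\nu)\le5\lambda\,(1-1/k)^{-u}\,\mathrm e\le5\lambda\cdot\frac87\cdot \mathrm e<20\lambda .$$

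This is Statement 2.

By Lemma 7(ii), the conditioned distribution is $(p,2^{g_s}K_p)$-light. Applying Lemma 6 to each of the $g_s$ merges gives Statement 3.

The final distribution is $(L,K_L)$-light. By Lemma 7(i), with probability at least $1-1/k$,

$$\max_jR_j(x)\le LK_L\,(2k^2)^{1/L}\le8LK_L=\frac{64\beta L^2}{\lambda}=O(L^3u).$$

It remains to bound the running time. Without rejections, one final sample needs $N=\prod_{s=1}^u(\beta2^s)^{g_s}$ calls to Algorithm 1 and at most $N$ roundings. Since $\beta<2^{14}$,

$$\log_2N\le\sum_{s=1}^u(s+14)\Big(s+\frac{4L}{2^s}\Big)=O(u^3+L)=O(L).$$

Hence $N=k^{O(1)}$. By Wald's identity and Statement 1, the rejections multiply the expected time by at most $(1-1/k)^{-u}\le8/7$. Each call to Algorithm 1 and each rounding takes polynomial time. □

We can now remove the assumption that $\tau$ is given.

*Proof of Theorem 1* Compute a base $x^0$ minimizing $\sum_j\rho_j$, and let $v=\max_j\rho_j(x^0)$. All the ratios $\rho_j$ are nonnegative, so

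$$\rho^*\le v\le\sum_j\rho_j(x^0)\le\sum_j\rho_j(x^*)\le k\rho^* .$$

If $v=0$, return $x^0$. Otherwise, one of the values $\tau=v/2^i$, $i=0,\dots,L$, satisfies $\rho^*\le\tau\le2\rho^*$.

Run Algorithm 2 for each of these values. Abandon a run if $\mathcal X_\tau$ is empty, if a system (2) is infeasible, or if the time exceeds four times the polynomial bound of Theorem 3. Return the base with the smallest value of $\max_j\rho_j$ among $x^0$ and the outputs.

For the correct value of $\tau$, the run finishes and meets the bound of Theorem 3 with probability at least $1-1/4-1/16>1/2$. Its output then satisfies

$$\max_j\rho_j(x)=\tau\max_jR_j(x)=O(\log^3k\,\log\log k)\,\rho^* . \qquad\square$$

## 4 Applications and comparison with other methods

### 4.1 Min-max regret bases

In the min-max regret base problem, the vectors $c_1,\dots,c_k$ are scenarios, and one minimizes $\max_j(f_j(x)-f_j^U)$ over the bases. Taking $d_j=f_j^U+1$ in Theorem 1 gives the following result.

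**Corollary 1.** *For matroids given by an independence oracle, the min-max regret base problem with $k\ge4$ listed scenarios has a randomized polynomial-time $O(\log^3k\,\log\log k)$-approximation algorithm.*

Kasperski and Zieliński [13, Corollary 1] prove that, for any $\varepsilon>0$, the spanning tree case cannot be approximated within $O(\log^{1-\varepsilon}N)$ unless NP has quasi-polynomial algorithms. Here $N\ge k$ is the input size. Their proof is a gap reduction, so it also applies to randomized algorithms under the randomized form of this assumption. Thus the exponent $3$ in Theorem 1 cannot be lowered below $1$ under that assumption.

### 4.2 Weighted sums and single-exchange descent

The next example shows that supported solutions, which are those found by weighted sums, cannot give a sublinear ratio.

**Example 1.** Let $k\ge3$, and take the uniform matroid of rank one on $e_0,\dots,e_k$. Set $c_j(e_0)=2$, $c_j(e_j)=k$, and all other costs to $0$. The Utopia point is $0$. With the Nadir point $d=(k,\dots,k)$, the KS value is $2/k$, attained by $e_0$.

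For nonnegative weights of sum $1$, the element $e_0$ has weighted cost $2$, while some $e_j$ has weighted cost at most $1$. So $e_0$ is not supported, and every supported solution has $\max_j\rho_j=1$. The ratio is $k/2$.

Phase I uses only single exchanges. One may ask whether such exchanges could directly decrease a norm of the loss vector. On binary matroids this approach can stop far from the optimum.

**Example 2.** Let $m=4^t$ with $t\ge1$, and index the coordinates of $\mathbb F_2^m$ by the points of $\mathbb F_2^{2t}$. Let $a_i$ be the unit vectors, and let $b_i=\mathbf 1+a_i$. Consider the binary matroid on these $2m$ vectors. Since $a_l=\sum_{i\ne l}b_i$, the set $B$ of all vectors $b_i$ is a base. Its single exchanges replace $b_i$ by $a_l$ with $l\ne i$.

Let $\delta=1/(4\sqrt m)$. For each of the $k=2(m-1)$ affine hyperplanes $H$ of $\mathbb F_2^{2t}$, define an objective by

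$$c_H(a_i)=\mathbf 1_H(i),\qquad c_H(b_i)=\mathbf 1_H(i)+\delta,\qquad d_H=f_H^U+1.$$

The vectors $a_i,b_i,a_l,b_l$ sum to zero. A base therefore uses at most one index twice and misses at most one index, which gives $f_H^U\ge m/2-1$. Hence the base of unit vectors has all ratios at most $1$, and $\rho^*\le1$. By symmetry, all ratios of $B$ have a common value $w\in[m\delta,\,m\delta+1]$. In particular, $w\ge\sqrt m/4$.

Replacing $b_i$ by $a_l$ changes $\rho_H$ by $\xi_H-\delta$, where $\xi_H=\mathbf 1_H(l)-\mathbf 1_H(i)$. Over all $H$, the numbers $\xi_H$ have mean $0$ and mean square at least $1/2$. Since $2w\delta\le3/8$, the mean square of the new ratios is at least

$$(w-\delta)^2+\frac12>w^2 .$$

By the power mean inequality, every single exchange increases the $\ell_p$-norm of the vector of ratios, for every $p\in[2,\infty]$. Thus $B$ is a local optimum for all these norms, although its ratios exceed the KS value by a factor $\Omega(\sqrt k)$.

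## 5 Conclusion

We proved that, for a given reference point, the KS value of $k$ linear objectives on any matroid can be approximated within $O(\log^3k\,\log\log k)$ in randomized polynomial time. The same ratio holds for min-max regret bases. The proof rests on one concave potential, which guides the exchanges of Phase I and bounds the widths during the merges of Phase II.

Several questions remain open. The best exponent of $\log k$ lies between $1$ and $3$ under the assumption of Section 4.1, and we do not know its value. Our algorithm is randomized and too slow for practical use, so a deterministic or faster version would be of interest. It also does not guarantee Pareto optimality. Finally, an extension to the common bases of two arbitrary matroids would need replacements for both the single exchanges of Lemma 3 and the rounding of Lemma 4.

## References

[1] H. Aissi, C. Bazgan, and D. Vanderpooten. Approximation of min-max and min-max regret versions of some combinatorial optimization problems. *European Journal of Operational Research*, 179:281–290, 2007.

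[2] H. Aissi, C. Bazgan, and D. Vanderpooten. Min-max and min-max regret versions of combinatorial optimization problems: a survey. *European Journal of Operational Research*, 197:427–438, 2009.

[3] N. Anari, K. Liu, S. Oveis Gharan, and C. Vinzant. Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid. *Annals of Mathematics*, 199:259–299, 2024.

[4] N. Anari, S. Oveis Gharan, and C. Vinzant. Log-concave polynomials I: entropy and a deterministic approximation algorithm for counting bases of matroids. *Duke Mathematical Journal*, 170:3459–3504, 2021.

[5] A. Asadpour, M. X. Goemans, A. Mądry, S. Oveis Gharan, and A. Saberi. An $O(\log n/\log\log n)$-approximation algorithm for the asymmetric traveling salesman problem. *Operations Research*, 65:1043–1061, 2017.

[6] P. Brändén and J. Huh. Lorentzian polynomials. *Annals of Mathematics*, 192:821–891, 2020.

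[7] R. A. Brualdi. Comments on bases in dependence structures. *Bulletin of the Australian Mathematical Society*, 1:161–167, 1969.

[8] C. Büsing, K.-S. Goetzmann, J. Matuschke, and S. Stiller. Reference point methods and approximation in multicriteria optimization. arXiv:1207.3165, 2012.

[9] A. Chassein and M. Goerigk. On scenario aggregation to approximate robust optimization problems. arXiv:1611.09754, 2016.

[10] C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. In *Proceedings of FOCS*, pages 575–584, 2010.

[11] J.-P. Kahane and J. Peyrière. Sur certaines martingales de Benoit Mandelbrot. *Advances in Mathematics*, 22:131–145, 1976.

[12] E. Kalai and M. Smorodinsky. Other solutions to Nash's bargaining problem. *Econometrica*, 43:513–518, 1975.

[13] A. Kasperski and P. Zieliński. On the approximability of robust spanning tree problems. *Theoretical Computer Science*, 412:365–374, 2011. arXiv:1004.2891.

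[14] R. Latała. Estimation of moments of sums of independent real random variables. *Annals of Probability*, 25:1502–1513, 1997.

[15] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257. Springer, 1983.

[16] R. Nagahisa and M. Tanaka. An axiomatization of the Kalai-Smorodinsky solution when the feasible sets can be finite. *Social Choice and Welfare*, 19:751–761, 2002.

[17] T. L. Nguyen, V. H. Nguyen, and M. H. Nguyen. A Kalai-Smorodinsky approach for bi-objective combinatorial optimization. Preprint.

[18] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[19] M. Singh and N. K. Vishnoi. Entropy, optimization and counting. In *Proceedings of STOC*, pages 50–59, 2014.
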